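# Lower bounds for randomized methods with nonlinear approximants and infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider convex programs on the unit ball, in any dimension, with bounded objective and a fixed Slater margin. The constraints are 1-Lipschitz in an index from a compact metric space with packing numbers $N(\cdot)$. They are known through convex approximants with error at most $M|\xi-x|^2$. When $\varepsilon$ is small compared with $1$ and $M$, every randomized method needs in the worst case at least a constant times $N(300\varepsilon)\sqrt{M/\varepsilon}$ evaluations to reach accuracy $\varepsilon$. This remains true if a most violated constraint or an exact line search costs only one evaluation. A deterministic method attains the bound with $N(\varepsilon/64)$ in place of $N(300\varepsilon)$. For strongly convex objectives our bounds agree in the same sense up to a doubly logarithmic factor. The construction also shows that the gain from variance reduction for smooth finite sums does not extend to nonlinear approximants.

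## 1. Problem statement and admissible methods

Let $(T,\rho)$ be a compact metric space and $C$ the closed unit ball of $\mathbb R^n$. We study the program

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\},$$

with admissible set $S$ and optimal value $\hat F$. As in [1], the data are handled through approximants $\Phi(x,\xi)$ and $\varphi_t(x,\xi)$. For $M>0$ and $0\le\mu\le1$, let $\mathcal P(T,M,\mu)$ be the class of programs, with $n$ arbitrary, that satisfy the following two conditions.

**(A1)** $F(x)-\mu|x|^2$ and the $f_t$ are convex and continuous on $C$. We have $|F|\le2$ and $|f_t(x)-f_s(x)|\le\rho(t,s)$. A point $\tilde x\in C$ with $f_t(\tilde x)\le-\frac14$ for all $t$ is given.

**(A2)** $\Phi$ and $\varphi$ are continuous on $C\times C$ and $T\times C\times C$, they are convex in $\xi$, and
$$0\le F(\xi)-\Phi(x,\xi)\le M|\xi-x|^2,\qquad 0\le f_t(\xi)-\varphi_t(x,\xi)\le M|\xi-x|^2 .$$

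Such approximants arise when the smooth parts of a nonsmooth convex function are linearized and the rest is kept (cf. [6]).

By Theorem 3 of [1], the method of feasible directions reaches accuracy $\varepsilon$ on these programs in $O(1/\varepsilon)$ steps. With strongly convex approximants it converges linearly. Each step uses all nearly active constraints, in general infinitely many. One may hope to take fewer steps, and also to make most steps cheap, by using coarse grids [11], [12], random samples [13] or most violated constraints [14]. We ask how much can be saved altogether.

A *method* knows $n,T,M,\mu,\tilde x$ and $\varepsilon$. It has unlimited memory and computing power, and it may use random numbers. It learns about (P) through *calls* of three kinds:

- **(a)** For given $x\in C$ and $t\in T$ it receives the whole function $\varphi_t(x,\cdot)$. It may ask for $\Phi(x,\cdot)$ instead.
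- **(b)** For given $x\in C$ it receives some index $t$ that maximizes $f_t(x)$, together with $\varphi_t(x,\cdot)$.
- **(c)** For given $x,\xi\in C$ it receives the set $S\cap[x,\xi]$.

Its task is to return an *$\varepsilon$-solution*, that is, a point $x\in C$ with $F(x)\le\hat F+\varepsilon$ and $f_t(x)\le\varepsilon$ for all $t$.

We write $N(\eta)$ for the largest number of points of $T$ with mutual distances at least $\eta$.

## 2. Test problems and their approximate solutions

The test problems consist of a chain of links, each of which stays invisible until the preceding one has been resolved. Such chains go back to [7], [8]. Flat zones that protect them against randomized methods are used in [4], [2]. The new feature is that the information needed to resolve a link is divided among many constraints, in the manner of Shamir's secret sharing [9]. The shares enter only through terms that the approximants keep exactly, so the division does not increase $M$.

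Fix integers $m,p,L\ge1$, a number $\delta>0$ and points $t_1,\dots,t_m\in T$ such that

$$\delta\le\tfrac18,\qquad 80p^2\delta\le M,\qquad 1000p^2\mu\le M,\qquad \rho(t_\ell,t_{\ell'})\ge4\delta\quad(\ell\ne\ell').\tag{1}$$

Put
$$\theta=\frac1{8p},\quad \sigma=\frac{5p}M,\quad \delta_i=\delta\Big(1+\frac1p\Big)^{1-i},\quad s_i=\sqrt{\sigma\delta_i},\quad \tau=\theta s_L,\quad \Lambda=\sqrt{2mM\delta}.$$
Sums over $i$ run from $1$ to $L$. We have

$$\sum_i\delta_i\le2p\delta,\qquad 2\sum_i s_i^2\le\frac{20p^2\delta}{M}\le\frac14 .\tag{2}$$

Let $h=\lfloor m/2\rfloor$. Choose a prime $q$ between $16L^2m/\tau^2$ and twice this number, and put $\zeta=Lm/q$. Since $\tau\le\theta$,

$$q>m,\qquad \zeta\le\tau^2/2,\qquad \zeta\le\theta/8,\qquad L\zeta\le1 .\tag{3}$$

**The hidden data.** Let $\Omega$ be the set of all sequences $\omega=(P_1,\dots,P_L)$ of polynomials of degree at most $h$ over the field $\mathbb F_q$. We call $(P_1,\dots,P_i)$ the *prefix* of length $i$. Its coefficients, written in succession, define a polynomial $Q_i$ of degree less than $Lm$. We set $Q_0=0$.

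Let $u_i\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator vector of the graph of $Q_i$, as in [10]. This is a nonnegative unit vector. Two different polynomials of degree less than $Lm$ agree at fewer than $Lm$ points. Hence different prefixes of equal length give vectors whose inner product lies in $[0,\zeta]$.

For $\ell=1,\dots,m$ put
$$v_{i\ell}=u_{i-1}\otimes e_{(\ell,P_i(\ell))}\in\mathbb R^{q^2}\otimes\mathbb R^{mq},$$
where the $e_{(\ell,y)}$, $y\in\mathbb F_q$, are the coordinate vectors of $\mathbb R^{mq}$. For fixed $i$ the $v_{i\ell}$ are nonnegative and orthonormal.

The variable $x$ consists of blocks $x_i'\in\mathbb R^{q^2}$ and $x_i''\in\mathbb R^{q^2}\otimes\mathbb R^{mq}$, $1\le i\le L$. Let $x^\omega$ be the point with blocks
$$x_i'=s_iu_i,\qquad x_i''=s_im^{-1/2}\sum_\ell v_{i\ell},$$
and set
$$K=\operatorname{conv}\{x^\omega\mid\omega\in\Omega\},\qquad D(x)=\Lambda\operatorname{dist}(x,K).$$
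By (2), $|x|\le\frac12$ on $K$. Neither $K$ nor $D$ depends on a particular $\omega$.

Now fix $\omega$ and define
$$a_0=1,\qquad a_i(x)=\frac{\langle x_i',u_i\rangle}{s_i},\qquad b_{i\ell}(x)=\frac{\sqrt m\,\langle x_i'',v_{i\ell}\rangle}{s_i},\qquad o_i(x)=\frac{\sqrt m\,|(x_i'')_-|}{s_i}.$$
Here $(\cdot)_-$ is the componentwise negative part. The function $o_i$ is convex, does not depend on $\omega$, vanishes on $K$, and satisfies $o_i\ge-b_{i\ell}$. We write $d_i=1-a_i$. A bar denotes the average over $\ell$.

On $K$ we have $0\le a_i\le1$, and

$$a_i-\zeta\le b_{i\ell}\le a_{i-1},\tag{4}$$

$$1-2d_i\ \le\ \bar b_i\ \le\ 1-\tfrac12(d_{i-1}+d_i)+\zeta d_{i-1}.\tag{5}$$

These inequalities are affine, so it suffices to check them at a point $x^{\omega'}$ with $\omega'=(P_1',\dots,P_L')$. There $b_{i\ell}=a_{i-1}$ if $P_i'(\ell)=P_i(\ell)$, and $b_{i\ell}=0$ otherwise. There are three cases.

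- The prefixes of length $i$ agree. Then $a_{i-1}=a_i=b_{i\ell}=1$.
- They first differ at position $i$. Then $a_{i-1}=1$, $0\le a_i\le\zeta$, and $0\le\bar b_i\le h/m\le\frac12$.
- They differ earlier. Then $a_{i-1},a_i\in[0,\zeta]$, and $0\le\bar b_i\le a_{i-1}\le\frac12a_{i-1}+\zeta d_{i-1}$.

In each case (4) and (5) follow.

**The program.** Put $\gamma=(1-\frac32\theta)^{-1}\le\frac{16}{13}$ and
$$R(a)=\gamma\int_{-\infty}^a\min\{1,(y-\theta)_+/\theta\}\,dy .$$
The function $R$ is convex and nonnegative, and $R=R'=0$ on $(-\infty,\theta]$. Its derivative lies in $[0,\gamma]$ and has Lipschitz constant $\gamma/\theta\le10p$. Since $R(0)=0$, $R(1)=1$ and $R'(1)=\gamma$,

$$1-\gamma(1-a)\le R(a)\le a\qquad(0\le a\le1).\tag{6}$$

Define the links and their weighted sums by

$$r_{i\ell}(x)=\max\{R(a_{i-1}(x))-b_{i\ell}(x),\ o_i(x)\},\qquad g_\ell(x)=\sum_i\delta_i\,r_{i\ell}(x).\tag{7}$$

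Let $\hat g_\ell(x,\xi)$ arise from $g_\ell(\xi)$ by replacing each $R(a_{i-1}(\xi))$ with its linearization at $x$. The program $(\mathrm P_\omega)$ has variables $(x,z)$ in the unit ball, with $z\in\mathbb R$, and data

$$\begin{aligned}
F(x,z)&=z+\mu(|x|^2+z^2),\\
f_t(x,z)&=\max\big\{D(x),\ \max_\ell\,[g_\ell(x)-\rho(t,t_\ell)]\big\}-z,\\
\varphi_t\big((x,z),(\xi,z')\big)&=\max\big\{D(\xi),\ \max_\ell\,[\hat g_\ell(x,\xi)-\rho(t,t_\ell)]\big\}-z'.
\end{aligned}\tag{8}$$

The objective serves as its own approximant. It is the same for all $\omega$, so the line minimization of [1] costs a single call (c).

**Lemma 1:** *$(\mathrm P_\omega)$ belongs to $\mathcal P(T,M,\mu)$, with a point $\tilde x$ that does not depend on $\omega$. The point $(x^\omega,0)$ is admissible. Each $g_\ell$ has Lipschitz constant at most $\Lambda$, and*

$$\hat g_\ell(x,\xi)\le g_\ell(\xi)\le D(\xi)+2\delta .\tag{9}$$

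**Proof:** Convexity, continuity, the bound on $F$ and the Lipschitz condition in $t$ can be read off from (7) and (8).

— By the properties of $R$, and because $\delta_i/s_{i-1}^2\le1/\sigma$,
$$0\le g_\ell(\xi)-\hat g_\ell(x,\xi)\le5p\sum_{i\ge2}\delta_i\frac{|\xi_{i-1}'-x_{i-1}'|^2}{s_{i-1}^2}\le M|\xi-x|^2 .$$
This gives (A2).

— We have
$$|r_{i\ell}(\xi)-r_{i\ell}(x)|\le\big(\gamma|\xi'_{i-1}-x'_{i-1}|+\sqrt m\,|\xi_i''-x_i''|\big)/s_i,$$
where the first term is absent for $i=1$. By the Cauchy–Schwarz inequality and (2), the square of the Lipschitz constant of $g_\ell$ is at most
$$(\gamma^2+m)\sum_i\delta_i^2/s_i^2\le3m\cdot2p\delta/\sigma\le\Lambda^2 .$$

— On $K$, (4) and (6) give $r_{i\ell}\le a_{i-1}-b_{i\ell}\le a_{i-1}-a_i+\zeta$. The links are nonnegative and $\delta_i\le\delta$, so the sum telescopes to $g_\ell\le\delta(1+L\zeta)\le2\delta$ on $K$. The Lipschitz bound now yields (9).

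— At $x^\omega$ all links vanish, so $(x^\omega,0)$ is admissible. For any fixed $\omega_0\in\Omega$, the point $\tilde x=(x^{\omega_0},\frac12)$ lies in the unit ball and satisfies $f_t(\tilde x)\le2\delta-\frac12\le-\frac14$. q.e.d.

By (9), every $\ell$ with $\rho(t,t_\ell)\ge2\delta$ can be omitted from both maxima in (8). By (1), at most one $\ell$ remains. In particular

$$f_{t_\ell}=\max\{D,g_\ell\}-z,\qquad \max_{t\in T}f_t=\max_\ell f_{t_\ell}.\tag{10}$$

A call (b) will be answered with the first maximizing point $t_\ell$.

If $\mu>0$, adding $\mu$ times the squared distance between the two arguments to $\varphi_t$ gives approximants that satisfy Lemmas 3 and 4b) of [1]. This changes no information. The test problems thus fall under both parts of Theorem 3 of [1].

The next lemma says that an approximate solution must have resolved the last link. Put $w(x)=\max\{D(x),\bar g(x)\}$.

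**Lemma 2:** *If $a_L(x)\le\theta$, then $w(x)+\mu|x|^2-\mu|x^\omega|^2>\delta_L/12$.*

**Proof:** Write $w=w(x)$, and let $x^\circ$ be the projection of $x$ onto $K$. Then $|x-x^\circ|\le w/\Lambda$ and $\bar g(x^\circ)\le2w$. In this proof $d_i$, $\bar b_i$ and $\bar r_i$ are evaluated at $x^\circ$.

— By (5) and (6),
$$\bar r_i\ge1-\gamma d_{i-1}-\bar b_i\ge\tfrac12d_i-(\gamma-\tfrac12+\zeta)d_{i-1}.$$
Since $2\gamma-1+2\zeta=1+3\gamma\theta+2\zeta\le1+4\theta$, it follows that $d_i\le(1+\frac1{2p})d_{i-1}+2\bar r_i$. Multiplication by $\delta_i$ gives
$$\delta_id_i\le\Big(1-\frac1{2p+2}\Big)\delta_{i-1}d_{i-1}+2\delta_i\bar r_i .$$
As $d_0=0$, we obtain

$$\delta_Ld_L\le2\bar g(x^\circ)\le4w,\qquad \sum_i\delta_id_i\le(4p+4)\,\bar g(x^\circ)\le16pw .\tag{11}$$

— We have $\Lambda^2s_L^2=10mp\,\delta\delta_L\ge\delta_L^2$. Therefore
$$\tfrac78\le1-a_L(x)\le d_L+\frac{w}{\Lambda s_L}\le\frac{5w}{\delta_L},$$
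and so $w>\delta_L/6$.

— By (5) and (11),
$$\langle x^\omega,x^\omega-x^\circ\rangle=\sum_is_i^2\,(d_i+1-\bar b_i)\le3\sigma\sum_i\delta_id_i\le48p\sigma w .$$
By (2), $|x^\omega|\,|x-x^\circ|\le\sqrt{10}\,pw/M\le\sigma w$. Hence
$$|x^\omega|^2-|x|^2\le2\langle x^\omega,x^\omega-x\rangle\le98p\sigma w=490p^2w/M .$$
By (1), the expression in the lemma is at least $w/2>\delta_L/12$. q.e.d.

## 3. Lower bounds on the number of calls

**Lemma 3:** *Let $k=\lfloor h/4\rfloor+1$, and let $\omega$ be uniformly distributed on $\Omega$. If a deterministic method makes fewer than $Lk$ calls, then with probability at least $\frac34$ its output $(x,z)$ for $(\mathrm P_\omega)$ satisfies $a_L(x)\le\theta$.*

**Proof:** Call a prefix of length $j$ *heavy* for $x$ if its vector $u$ satisfies $\langle x_j',u\rangle>\tau$. Suppose that $|x|\le1$ and that $\nu\ge1$ prefixes of length $j$ are heavy. Adding their vectors gives $\nu^2\tau^2<\nu+\nu^2\zeta$. By (3),

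$$\nu<2/\tau^2 .\tag{12}$$

If $a_j(x)>\theta$, then the prefix of length $j$ of $\omega$ is heavy for $x$.

— Let $(\mathrm P_\omega^i)$ be the program in which all links $r_{j\ell}$ with $j>i$ are replaced by $o_j$, both in the constraints and in the approximants. Its function $g_\ell$ and the corresponding $\hat g_\ell$ depend only on $P_1,\dots,P_{i-1}$ and on the single value $P_i(\ell)$. The replacement does not increase $g_\ell$, so (9) and (10) remain valid.

Call $x$ *$i$-light* if $a_j(x)\le\theta$ for all $j\ge i$. Such points form a convex set. At an $i$-light point, $R(a_{j-1})$ and $R'(a_{j-1})$ vanish for $j>i$. Moreover $\max\{-b_{j\ell},o_j\}=o_j$ everywhere. Thus a call whose points are $i$-light has the same answer in $(\mathrm P_\omega)$ and in $(\mathrm P^i_\omega)$.

— Fix $P_1,\dots,P_{i-1}$ and a request. Its answer in $(\mathrm P_\omega^i)$ is determined by at most two pairs $(\ell,P_i(\ell))$. For (a) and (b) one pair suffices, by the observation preceding (10). For (c), the answer is an intersection of $m$ closed, possibly empty, subsegments of one segment. It therefore equals the intersection of two of them. Hence there are at most $(mq)^2\le q^4$ possible answers.

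— We may assume that the method makes exactly $Lk-1$ calls, and we regard its output as request number $Lk$. Divide the requests into $L$ consecutive stages of $k$ requests each. Consider a *simulated run*, in which the calls of stage $i$ are answered according to $(\mathrm P_\omega^i)$. If the method is undefined on some history of this run, extend it in any fixed way.

Condition on $P_1,\dots,P_{i-1}$. This determines all answers before stage $i$. A request of stage $i$ is preceded by at most $k-1\le h/4$ answers within that stage. So it has at most $q^h$ possible values, each containing at most two points. For $j\ge i$, (12) shows that at most $4q^h/\tau^2$ prefixes of length $j$ are heavy for any of these points. The true prefix of length $j$ is uniformly distributed on a set of at least $q^{h+1}$ elements. Hence the request contains a point with $a_j>\theta$ with probability at most $4/(\tau^2q)$.

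There are $Lk\le Lm$ requests and at most $L$ values of $j$. So with probability at least
$$1-\frac{4L^2m}{\tau^2q}\ge\frac34,$$
the points of stage $i$ are $i$-light for every $i$. In that event, induction over the calls shows that the simulated run is the true run. The output is then $L$-light. q.e.d.

Lemmas 1–3 together give the main result.

**Theorem 1:** *Let $300\varepsilon\le\eta\le\frac12$ and $M\ge1000\max\{\mu,\eta\}$. Suppose that a randomized method with calls (a), (b), (c) returns an $\varepsilon$-solution with probability at least $\frac12$ for every program in $\mathcal P(T,M,\mu)$. Then in the worst case it makes at least*
$$2^{-10}\,N(\eta)\,\sqrt{\frac{M}{\max\{\mu,\eta\}}}\ \ln\frac{\eta}{100\varepsilon}$$
*calls. The bound already holds for programs whose dimension is polynomial in $N(\eta)$ and $M/\varepsilon$, and whose constraints have Lipschitz constant at most $\sqrt{1+N(\eta)M\eta/2}$.*

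**Proof:** Choose

$$m=N(\eta),\quad \delta=\frac\eta4,\quad p=\Big\lfloor\sqrt{\frac{M}{1000\max\{\mu,\eta\}}}\Big\rfloor,\quad J=\Big\lfloor\ln\frac\eta{100\varepsilon}\Big\rfloor,\quad L=Jp .\tag{13}$$

Then $p,J\ge1$, condition (1) can be met, and $\delta_L\ge\delta e^{-J}\ge25\varepsilon$.

Let $(x,z)$ be an $\varepsilon$-solution of $(\mathrm P_\omega)$. By (10), $z\ge w(x)-\varepsilon$. By Lemma 1, $\hat F\le\mu|x^\omega|^2$. Hence
$$w(x)+\mu|x|^2-\mu|x^\omega|^2\le2\varepsilon<\delta_L/12,$$
and Lemma 2 gives $a_L(x)>\theta$.

Suppose the method always makes fewer than $Lk$ calls. Apply Lemma 3 for each value of its random numbers, and average. For some $\omega$ the probability of success is then at most $\frac14$, a contradiction.

Now $k\ge(h+1)/4>m/8$, and each rounding in (13) loses at most a factor $2$. Since $32\sqrt{1000}<2^{10}$, the stated bound follows.

The dimension is $1+L(q^2+mq^3)$, where $q\le32L^2m/\tau^2$ and $\tau^{-2}=64pM/(5\delta_L)\le pM/\varepsilon$. The Lipschitz constant of $f_t$ is at most $\sqrt{1+\Lambda^2}$. q.e.d.

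For $m$ constraints, the best earlier lower bound for randomized methods known to us is that of Carmon, Jambulapati, Jin and Sidford [2]. It concerns the maximum of $m$ smooth functions, without calls (b) and (c), and has order
$$m(M/\varepsilon)^{1/3}+\sqrt{mM/\varepsilon}.$$
For smooth functions with a fixed Lipschitz constant and large $m$ it is nearly attained [3]. On the wider class (A2), Theorem 1 gives $m\sqrt{M/\varepsilon}$. It does so even if the constraints differ from one another by only $O(\varepsilon)$, which is what allows an arbitrary space $T$.

Lemma 2 uses only the average of the $g_\ell$, so the construction also applies to sums. Consider

$$\min\Big\{\mu|x|^2+\frac1m\sum_{\ell=1}^m\psi_\ell(x)\ \Big|\ x\in C\Big\},\qquad m\ge2,\tag{14}$$

in arbitrary dimension, where each $\psi_\ell$ is convex and has approximants as in (A2). A call now consists of $\ell$, a point $x\in C$ and a number $\beta>0$. It returns the approximant of $\psi_\ell$ at $x$ and also the exact proximal point, that is, the minimizer of $\psi_\ell(\xi)+\beta|\xi-x|^2$ on $C$. The proximal point alone may also be requested for $x\notin C$.

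**Theorem 2:** *There is an absolute constant $c>0$ such that the following holds for every randomized method that solves (14) to accuracy $\varepsilon$ with probability at least $\frac12$.*

*a) Let $\mu=0$, let the $\psi_\ell$ be required to have Lipschitz constant at most $G$, and let $\varepsilon\le c\min\{1,M,G/\sqrt m\}$. Then the worst-case number of calls is at least*
$$c\,\min\{m\sqrt{M/\varepsilon},\ \sqrt m\,G/\varepsilon\}.$$

*b) Let $0<\mu\le\min\{1,cM\}$ and $\varepsilon\le c\mu$, with no bound on the Lipschitz constants. Then it is at least $c\,m\sqrt{M/\mu}\,\ln(\mu/\varepsilon)$.*

**Proof:** Use (13) with the given $m$; the points $t_\ell$ are not needed. Take $\psi_\ell=\max\{D,g_\ell\}$, with approximants $\max\{D,\hat g_\ell\}$. The average of the $\psi_\ell$ is at least $w$ and vanishes at $x^\omega$. By Lemma 2, an $\varepsilon$-optimal point satisfies $a_L>\theta$.

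— Repeat the proof of Lemma 3 with stages of $h$ requests, and count the returned proximal point among the points that must be $i$-light. The truncated summand is a minorant of $\psi_\ell$ and equals it at $i$-light points. So an $i$-light proximal point of the truncated summand is also the proximal point of $\psi_\ell$.

Given $P_1,\dots,P_{i-1}$ and a request, its answer depends only on $P_i(\ell)$. A request of stage $i$ together with its answer therefore has at most $q^h$ possible values. Each contains at most two points that must be $i$-light, and both lie in $C$. The probability estimate is unchanged. Hence at least $Lh\ge mpJ/3$ calls are needed.

— For a), take $\eta=300\varepsilon$ and replace $M$ by $\min\{M,G^2/(150m\varepsilon)\}$, so that $\Lambda\le G$. For b), take $\eta=\mu/2$. If $c$ is small enough, these parameters satisfy the hypotheses of Theorem 1, and the bounds follow. q.e.d.

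For smooth summands, Woodworth and Srebro [4] proved the order $m\sqrt{M/\varepsilon}$ for deterministic methods. They too divide the calls into stages of about $m/2$. Randomized methods do much better on that class: variance reduction needs only $O(m\ln(1/\varepsilon)+\sqrt{mM/\varepsilon})$ calls [5], [4]. By Theorem 2a) this gain is lost under (A2) once $G^2\ge mM\varepsilon$, for example when $G=M=1$ and $m\le1/\varepsilon$.

The other term in a) is attained with proximal points, up to an additive $O(m\ln(G/\varepsilon))$, by [4, Section 3]. So the threshold for $G$ is also correct, apart from this logarithmic term.

## 4. Iterative scheme and upper bounds

The scheme of this section is not new. It combines Nesterov's acceleration [8, Section 2.3] (see [6] for composite approximants) with grids that are refined as the accuracy grows [11]. We include the short proof to show that Theorem 1 is sharp. Only calls (a) are used.

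Put
$$E(x)=F(x)+16\max\{0,\max_{t\in T}f_t(x)\}.$$
If $V\ge0$ and $f_t(x)\le V$ for all $t$, then by (A1)

$$x^+=\frac{x+4V\tilde x}{1+4V}\in S,\qquad F(x^+)\le F(x)+16V .\tag{15}$$

Hence a solution $\hat x$ of (P) minimizes $E$ on $C$, with value $\hat F$. Consequently

$$E(x)-\hat F\ge\mu|x-\hat x|^2 .\tag{16}$$

Let $U\subset T$ be a maximal set with mutual distances at least $\eta$. It has at most $N(\eta)$ points, and every $t\in T$ is within $\eta$ of one of them. Define $E_U$ like $E$, with $U$ in place of $T$, and put
$$\Psi(y,\xi)=\Phi(y,\xi)+16\max\{0,\max_{t\in U}\varphi_t(y,\xi)\}.$$

Let $\lambda_0=1$, and define $\lambda_k\in(0,1)$ by $(1-\lambda_k)/\lambda_k^2=1/\lambda_{k-1}^2$. From $v^0=x^0\in C$ compute

$$\begin{aligned}
y^k&=(1-\lambda_k)x^k+\lambda_kv^k,\\
v^{k+1}&=\arg\min_{v\in C}\big\{\Psi\big(y^k,(1-\lambda_k)x^k+\lambda_kv\big)+17M\lambda_k^2|v-v^k|^2\big\},\\
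x^{k+1}&=(1-\lambda_k)x^k+\lambda_kv^{k+1}.
\end{aligned}\tag{17}$$

One step takes at most $N(\eta)+1$ calls.

**Lemma 4:** *For $k\ge1$ we have $E(x^k)-\hat F\le68M|x^0-\hat x|^2/k^2+16\eta$.*

**Proof:** By (A2), $\Psi(y,\xi)\le E_U(\xi)\le\Psi(y,\xi)+17M|\xi-y|^2$. So $E_U(x^{k+1})$ is at most the minimal value in (17). The function minimized there is strongly convex. Comparing with $v=\hat x$, and writing $e_k=E_U(x^k)-\hat F$, we get
$$e_{k+1}\le(1-\lambda_k)e_k+17M\lambda_k^2\big(|v^k-\hat x|^2-|v^{k+1}-\hat x|^2\big).$$
Dividing by $\lambda_k^2$ and summing gives $e_k\le17M\lambda_{k-1}^2|x^0-\hat x|^2$. Since $1/\lambda_k\ge1/\lambda_{k-1}+\frac12$, we have $\lambda_{k-1}\le2/k$. Finally $E\le E_U+16\eta$. q.e.d.

**Theorem 3:** *For every program in $\mathcal P(T,M,\mu)$, a deterministic method finds a point $x\in S$ with $F(x)\le\hat F+\varepsilon$ within the following number of calls (a).*

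*a) If $\varepsilon\le M$: at most $28\,N(\varepsilon/64)\sqrt{M/\varepsilon}$.*

*b) If $\varepsilon\le\mu\le M$: at most $38\sqrt{M/\mu}\,\sum_{j=0}^{I}N(2^j\varepsilon/64)$, where $I=\lfloor\log_2(\mu/\varepsilon)\rfloor$.*

**Proof:** a) Take $x^0=0$, $\eta=\varepsilon/64$ and $k=\lceil\sqrt{136M/\varepsilon}\,\rceil$. Lemma 4 gives $E(x^k)-\hat F\le\frac34\varepsilon$. One more pass through $U$ yields
$$V=\max\{0,\max_{t\in U}f_t(x^k)\}+\eta .$$
By (15) we obtain an admissible point with value at most $E(x^k)+16\eta\le\hat F+\varepsilon$. The number of calls is at most $(k+1)(N(\eta)+1)$.

b) Put $\varepsilon_j=2^j\varepsilon$. For $j=I,\dots,0$, perform $\lceil\sqrt{272M/\mu}\,\rceil$ steps with $\eta=\varepsilon_j/64$. The first run starts at $0$, and each later run starts at the result of the preceding one.

If a run starts with $\mu|x^0-\hat x|^2\le2\varepsilon_j$, then by Lemma 4 it ends with $E-\hat F\le\frac34\varepsilon_j$. The starting condition holds for $j=I$, and by (16) it passes from each run to the next. Finish as in a). q.e.d.

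For (14), take as $\Psi$ the average of the approximants plus $\mu|\xi|^2$. The same argument then attains the term $m\sqrt{M/\varepsilon}$ of Theorem 2a) and the bound of Theorem 2b), up to constants.

Let $W(\varepsilon)$ denote the least worst-case number of calls needed to find an $\varepsilon$-solution on $\mathcal P(T,M,\mu)$. Theorem 1 with $\eta=300\varepsilon$ and Theorem 3a) give the following.

**Theorem 4:** *Let $\mu=0$, $\varepsilon\le1/600$ and $M\ge3\cdot10^5\varepsilon$. For every compact metric space $T$,*
$$\frac1{20000}\,N(300\varepsilon)\sqrt{M/\varepsilon}\ \le\ W(\varepsilon)\ \le\ 28\,N(\varepsilon/64)\sqrt{M/\varepsilon}.$$
*This holds for deterministic methods with calls (a) alone, and equally for randomized methods with calls (a), (b), (c) and success probability $\frac12$.*

For $\mu>0$ and general $T$ a small gap remains. Let $\varepsilon\le\mu\le M/1000$, and let $B$ be the supremum over $\eta$ of the bounds of Theorem 1 for accuracy $\varepsilon/19200$. The choice $\eta=2^j\varepsilon/64$ shows that the $j$-th term in Theorem 3b) is $O(B/(j+1))$. The upper bound therefore exceeds $B$ by at most a factor $O(\ln(I+2))$. We do not know whether this factor can be removed. It does not occur in the following two cases.

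**Example:** Fix $M$ and $\mu$ with $M\ge1000\mu$, and let $\varepsilon\to0$. Then $W(\varepsilon)$ has the following orders, with or without randomization.

| $T$ | $\mu=0$ | $\mu>0$ |
|---|---|---|
| $[0,1]^d$, $d$ fixed | $\varepsilon^{-d}\sqrt{M/\varepsilon}$ | $\varepsilon^{-d}\sqrt{M/\mu}$ |
| $m$ points at mutual distance $1$ | $m\sqrt{M/\varepsilon}$ | $m\sqrt{M/\mu}\,\ln(\mu/\varepsilon)$ |

For the last entry take $\eta=\mu/2$ in Theorem 1, and for the others take $\eta=300\varepsilon$. When $T=[0,1]$, the test constraints have Lipschitz constant at most $\sqrt{1+M}$. The order $\varepsilon^{-3/2}$ then holds with all constants of the problem bounded.

Thus the $O(1/\varepsilon)$ steps of [1] can be reduced to $O(1/\sqrt\varepsilon)$, and $T$ can be replaced by a grid whose mesh is proportional to $\varepsilon$. Under (A1) and (A2), no sampling, exchange or adaptive refinement of the constraints improves on the product of these two quantities.

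Two restrictions should be kept in mind. The scheme (17), unlike that of [1], evaluates approximants at inadmissible points. The lower bounds use nondifferentiable constraints in growing dimension, and assert nothing for smooth constraints or for fixed $n$.
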